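# Local Models on Social Networks: An Anything-Goes Theorem for Weak Signals and the Speed of Empiricist Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what rationality implies for a group's actions when the network behind the group is unknown. There are two equally likely states, each individual guesses the state once, and private signals are binary, symmetric and conditionally i.i.d. Clearly everyone must be right at least half of the time. With sufficiently weak signals, nothing else is implied. Every state-symmetric distribution of $d$ actions and the state that meets this requirement is approximated, in every equilibrium, on some large network with six levels. One consequence is that a majority of an entire network can be wrong with probability arbitrarily close to one. For signals of any fixed quality $q$, the same freedom holds on an event of probability $2q(1-q)$, if signals need not reach everyone and ties are broken fairly. These results determine the speed of learning in the repeated model of Nguyen (2022). For fixed $q$, consider an individual who usually observes her own signal and $d\ge2$ neighbors whose play has converged. Over networks of unrestricted size, her minimax loss at these observations after $T$ periods has exact order $\min\{1,\sqrt{2^d/T}\}$.

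## 1 Introduction

People see what their friends say, but rarely how their friends came to say it. Survey evidence indicates that knowledge of a social network is poor beyond one's own surroundings (Breza et al., 2018). Someone who hears several opinions therefore has to combine them without knowing which sources they share.

Nguyen (2022) shows how repetition can make up for this ignorance. In her model, each period brings a new state, and news about it spreads through a fixed network. An individual only needs to learn her *local model*, the distribution of her neighbors' actions in each state. Empiricist learning rules recover it from observed frequencies, using the individual's private signal as a yardstick. On clique trees, neighbors' actions are conditionally independent. On other networks, her examples show that correlation can take troublesome forms.

This leaves open which local models can occur. One might expect strong restrictions, because all information comes from independent signals and is passed on by rational people who want to be right. Such restrictions would tell an analyst what social learning predicts without network data. They could also let an individual learn much faster than an empiricist, who treats each of the $2^d$ profiles of $d$ neighbors' actions separately.

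I show that there are essentially no such restrictions. Call a distribution of actions and the state *obedient* if each action matches the state with probability at least one half. Throughout, there are two equally likely states, and signals are binary and symmetric.

Theorem 1 is the main result. Every obedient distribution that treats the states symmetrically is approximated, in every equilibrium, on some network with six levels. Everyone has one private signal, and the signals are conditionally i.i.d. and sufficiently weak. The order of moves is deterministic, so the theorem is also a result about the standard model of sequential social learning. Proposition 1 removes symmetry, at the cost of selecting an equilibrium and leaving some individuals without signals. The outcomes of social learning on networks are thus dense in the set of Bayes correlated equilibria (Bergemann and Morris, 2016).

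The difficulty is that nobody can be instructed to transmit a useful message. Each individual reports her best guess of the state, so anyone who learns the state reveals it. In the construction, everyone below the top level simply follows a majority. Each individual on the top level reads a poll that reflects both the state and a common disturbance. Two explanations fit what she sees, and she bets on the likelier one. Whether she wins depends on a remainder of the disturbance. Although the disturbance is monotone in the signals, its remainder can be programmed at will.

Weak signals are needed for the full result, since anyone can follow her own signal. Theorem 2 treats every fixed quality $q<1$, when signals need not reach everyone and ties are broken fairly. Any symmetric obedient distribution can then be approximated on an event of probability $2q(1-q)$. Outside that event the network herds.

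Two sets of consequences follow. The first concerns the quality of information aggregation with weak signals. Three people can jointly reveal the state almost perfectly while any two of them reveal almost nothing. A rational individual can nearly always see her neighbors agree and nearly always do the opposite. The share of the whole network that is right can approximate any distribution with mean at least one half (Corollary 2).

The second concerns the speed of learning. Take an individual who usually hears $d\ge2$ neighbors and her own signal, and suppose that everyone else's play has converged. For each fixed $q<1$, Theorem 3 shows that her minimax loss at these observations after $T$ periods has order $\min\{1,\sqrt{2^d/T}\}$. Inverting empirical frequencies attains this rate. Knowing that all others are rational and have independent signals of her own quality does not improve it.

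The networks that I construct are large and have high degrees. The results describe what can be concluded when such networks cannot be ruled out.

Section 2 presents the model. Sections 3 and 4 treat weak signals and signals of any quality. Section 5 studies information aggregation and Section 6 the speed of learning. Section 7 discusses earlier work and Section 8 concludes.

## 2 Model

The model is that of Nguyen (2022). Subsections 2.1 and 2.2 recall what is needed from it. Subsection 2.3 introduces the environments used in the constructions.

### 2.1 Objective environment

A finite set of individuals is linked by a connected undirected network $G$. In each period a state $\theta$ is drawn uniformly from $\{-1,1\}$. Private signals $s_i\in\{-1,1\}$ are conditionally independent, with quality $q_i=\Pr(s_i=\theta\mid\theta)>1/2$. The *bias* of a $\{-1,1\}$-valued variable $b$ is $\mathbb E[\theta b]$. When all signals have quality $q$, write $\lambda=2q-1$ for their bias.

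A period has $R$ rounds. The signal of $i$ arrives in round $\tau_i\in\{1,\dots,R,\infty\}$, drawn from $H_i$ independently of everything else. She acts once, in round

$$r_i=\min\Big\{\min_j\{\tau_j+\operatorname{dist}(i,j)\},\,R\Big\}.$$

She observes this round, the identities and actions of the neighbors who acted in round $r_i-1$, and her own signal if $\tau_i=r_i$. She then chooses $a_i\in\{-1,1\}$ and wants it to match $\theta$. The state is never announced, and draws are independent across periods.

An *environment* is a triple $(G,(H_i)_i,(q_i)_i)$. It has *full support* if every $H_i$ does, as Nguyen assumes.

### 2.2 Optimal play and local models

A stationary strategy maps the current observation to a distribution over actions. An *optimal play* is a profile of stationary strategies in which every individual chooses a most likely state at every observation of positive probability.

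Optimal plays can be built round by round. The one that resolves every indifference by an independent fair coin is the *long-run play*. Nguyen (2022, Theorem 1) identifies it as the limit of empiricist learning. My proofs use only its definition.

A *cell* of an individual specifies her round, the neighbors she hears, and whether she sees her own signal. Cells depend only on timing, so they are independent of the state. Her *local model* at a cell is the joint law of the state and the observed actions, given the cell, under the long-run play.

Distances between laws are in total variation unless stated otherwise.

### 2.3 Layered environments

**Definition 1.** *(Layered environments) An environment is layered if each individual has a level $\ell(i)\in\{1,\dots,R\}$ such that:*

*1) every link joins two consecutive levels;*

*2) $\tau_i=\ell(i)$ with some probability $p_i$, and $\tau_i=\infty$ otherwise;*

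*3) $p_i=1$ if $i$ has no neighbor on the level below.*

*It is standard if, in addition, all $p_i$ equal one and all signals have the same quality.*

For $\kappa>0$, the *$\kappa$-tremble* of an environment replaces each $H_i$ by its mixture with the uniform distribution, with weight $\kappa$ on the latter. Trembles have full support.

**Lemma 1.** *Fix a layered environment.*

*1) Each individual $i$ acts in round $\ell(i)$ and hears exactly her neighbors on level $\ell(i)-1$.*

*2) Every sequence $\kappa\to0$ has a subsequence along which the long-run play of the $\kappa$-tremble converges to an optimal play of the layered environment. The joint law of the state, observations and actions converges accordingly.*

*Proof.* See Appendix A.1. □

By part 1, a standard environment is a sequential social learning game with a deterministic observation network and i.i.d. binary signals. Its optimal plays are the Bayesian equilibria of that game. By part 2, an approximation that holds for every optimal play carries over to the long-run play under full support.

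## 3 Anything goes with weak signals

This section characterizes the distributions that social learning can generate. Subsection 3.1 states the main theorem, Subsection 3.2 applies it to local models, and Subsection 3.3 treats asymmetric plays.

### 3.1 Obedience is the only restriction

It is convenient to record who is right. For $\nu\in\Delta(\{-1,1\}^d)$, draw $z\sim\nu$ independently of $\theta$, and let $P_\nu$ be the law of $(\theta,\theta z_1,\dots,\theta z_d)$. Thus $z_j=1$ means that individual $j$ is right. The laws $P_\nu$ are exactly those that are unchanged when the state and all actions change sign.

**Definition 2.** *(Obedience) A distribution $\nu$ is obedient if $\mathbb E_\nu[z_j]\ge0$ for every $j$.*

**Theorem 1.** *Fix $d\ge1$.*

*1) In every environment, under the long-run play, the state and the actions of any $d$ individuals have law $P_\nu$ for some obedient $\nu$.*

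*2) For every obedient $\nu$ and $\epsilon>0$, there is $\bar q>1/2$ with the following property. For each $q\in(1/2,\bar q]$, some standard environment with quality $q$ has six levels and $d$ individuals on the top level, and under every optimal play the joint law of the state and their actions is within $\epsilon$ of $P_\nu$.*

*In part 2, everyone below the top level has a unique best response, which is nondecreasing in her observation and follows a unanimous observation.*

*Proof sketch.* Part 1 follows from symmetry and the option of guessing at random.

For part 2, call the individuals on the top level *targets*. A group of *seeds* act on so little information that their actions $v$ are almost fair coins. Choose a map $f$ with $f(-v)=f(v)$ such that $f(v)$ has approximately the law $\nu$. The goal is to make target $j$ right exactly when $f_j(v)=1$.

Majorities over subsets of the seeds span all odd functions of $v$. Reducing coefficients modulo a suitable integer $2Q$ makes them positive. Hence some sum of majorities $A_j(v)$ is an even multiple of $Q$ when $f_j(v)=1$ and an odd multiple otherwise.

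Two further levels of majority followers turn this sum into a poll. From the poll, target $j$ learns roughly

$$A_j(v)+\theta Q/2+\text{a widely dispersed multiple of }2Q.$$

This number lies halfway between two consecutive multiples of $Q$. Either the disturbance is the lower multiple and $\theta=1$, or it is the higher multiple and $\theta=-1$. Dispersion makes the two explanations almost equally plausible, except that obedience favors the even multiple. She therefore bets on the even one, and she wins when $f_j(v)=1$. Appendices A.2 and A.3 give the full proof. □

### 3.2 Local models

Theorem 1 determines which local models an individual can face at a cell that she is almost always in.

**Corollary 1.** *A local model at a cell of probability at least $1-\epsilon$ is within $\epsilon$ of $P_\nu$ for some obedient $\nu$.*

*Conversely, take any obedient $\nu\in\Delta(\{-1,1\}^d)$ and $\epsilon>0$. In some full-support environment with a common signal quality and $R=7$, an individual with $d$ neighbors hears all of them and her own signal in round 7 with probability at least $1-\epsilon$. Her local model at this cell is within $\epsilon$ of $P_\nu$.*

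*Proof.* Conditioning on an event of probability at least $1-\epsilon$ moves a law by at most $\epsilon$. This and part 1 of Theorem 1 give the first claim. For the second, apply part 2 with error $\epsilon/2$, add an individual with $p_i=1$ on level 7 linked to the targets, and apply Lemma 1. □

### 3.3 Asymmetric plays

A law of $(\theta,a_1,\dots,a_d)$ with $\theta$ uniform is a *Bayes correlated equilibrium* if each $a_j$ is a most likely state given $a_j$. Since $\mathbb E[\theta\mathbf 1\{a_j=\pm1\}]=\pm\mathbb E[\theta a_j]/2$, this says that every action has nonnegative bias. Such a law need not treat the states symmetrically.

**Proposition 1.** *A law of the state and $d$ actions is a limit of laws generated by optimal plays if and only if it is a Bayes correlated equilibrium. For sufficiency, one can use layered environments with seven levels and a common signal quality, in which only the $d$ individuals lack private signals.*

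*Proof sketch.* Each individual observes four targets. They either agree, in which case she follows them, or split in a way that leaves her exactly indifferent. The form of the split tells her how to break the tie. See Appendix A.4. □

## 4 Signals of any quality

This section shows that scarce signals can play the role of weak ones. Write $\mathbf 1=(1,\dots,1)$ and let $\delta_z$ be the point mass at $z$. For $q\in(1/2,1)$, define

$$\nu^q=q^2\,\delta_{\mathbf 1}+(1-q)^2\,\delta_{-\mathbf 1}+2q(1-q)\,\nu .$$

**Theorem 2.** *Fix $q\in(1/2,1)$, an obedient $\nu\in\Delta(\{-1,1\}^d)$ and $\epsilon>0$. Some layered environment with common quality $q$ has eight levels and $d$ individuals on the top level, and under the long-run play the joint law of the state and their actions is within $\epsilon$ of $P_{\nu^q}$.*

*The approximation remains valid after individuals are added on a ninth level, and in all sufficiently small trembles of the resulting environment.*

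*Proof sketch.* Replace each private signal in Theorem 1 by the action of a *reporter*. All reporters observe the same two first movers and only occasionally receive signals of their own. If the two agree, everyone herds. If they disagree, their information cancels, and each reporter follows her signal or flips a coin. The reporters' actions are then i.i.d. weak signals. See Appendix A.5. □

## 5 Quality of information aggregation

This section describes some outcomes that the theorems permit. Subsection 5.1 concerns a single neighborhood and Subsection 5.2 the whole network.

### 5.1 Two neighborhoods

**Example 1.** *In some standard environment, three individuals jointly reveal the state with probability close to one, while any two of their actions are almost independent of it.*

*Proof.* Let $\nu$ be uniform on $\{z:z_1z_2z_3=1\}$. Each coordinate has mean zero, so Theorem 1 applies. Under $P_\nu$, any two actions are fair coins independent of $\theta$, and $a_1a_2a_3=\theta$. □

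**Example 2.** *In some standard environment, an individual observes three neighbors. With probability close to one they agree and she takes the opposite action.*

*Proof.* Fix a small $\eta>0$. Let $\nu(\mathbf 1)=1/2-2\eta$ and $\nu(-\mathbf 1)=1/2-\eta$, and give mass $\eta$ to each $z$ with exactly one negative entry. Each coordinate has mean zero. Under $P_\nu$, unanimity has probability $1-3\eta$, and

$$\mathbb E[\theta\mid a=\mathbf 1]=-\frac{\eta}{1-3\eta}.$$

Apply Theorem 1 with $\epsilon$ and $\lambda$ small relative to $\eta$, and add an observer of the three targets. She opposes a unanimous verdict whatever her own signal. □

### 5.2 The network as a whole

Let $Y$ be the fraction of all individuals in the network whose actions match the state.

**Corollary 2.** *A distribution on $[0,1]$ is a weak limit of equilibrium laws of $Y$ in standard environments if and only if its mean is at least $1/2$. The approximation can be made uniform over equilibria. In particular, for every $\epsilon>0$, some standard environment has $\Pr(Y<1/2)\ge1-\epsilon$ in every equilibrium.*

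*Proof.* Necessity follows because each individual is right with probability at least $1/2$.

For sufficiency, it is enough to treat distributions with mean above $1/2$. Draw $y$ from such a distribution, and let $z$ have $\lceil dy\rceil$ positive entries in uniformly random positions. The coordinates have a common mean $\mu>0$. Apply Theorem 1 with error $\epsilon'$ and bias $\lambda$ satisfying $\lambda+\epsilon'<\mu/2$.

Give each target the same large number of followers on level 7, who observe only her and their own signals. After either action $a_j$ of the target,

$$a_j\,\mathbb E[\theta\mid a_j]\ge\mathbb E[\theta a_j]/2\ge\mu/2-\epsilon'>\lambda,$$

so her followers copy her. As their number grows, $Y$ approaches the fraction of targets who are right. Now let $d\to\infty$ and $\epsilon'\to0$.

For the last claim, use the distribution with mass $\eta$ at $1$ and mass $1-\eta$ at $1/2-\eta/4$, where $\eta<\epsilon$. □

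For fixed $q$, the same argument with Theorem 2 and followers without signals makes $\Pr(Y<1/2)$ arbitrarily close to $1-q^2$ under the long-run play. This is near the largest possible value. In a layered environment everyone is right with probability at least $q$, by following her signal or imitating a neighbor. Markov's inequality then gives $\Pr(Y<1/2)\le2(1-q)$.

## 6 Speed of learning

This section returns to the repeated model. Individual 0 does not know the environment, and everyone else already follows the long-run play. A *learning rule* chooses her action in period $T+1$ from her current observation and her $T$ earlier ones.

### 6.1 The minimax rate

Let $\mathcal E(d,q)$ be the set of full-support environments with $R=9$ and common quality $q$ in which individual 0 has neighbors $1,\dots,d$ and the following cell $C$ has probability at least $1/2$: she hears all her neighbors and her own signal in round 9.

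The *loss* of a learning rule is the optimal probability of matching the state, minus the rule's probability of doing so, both conditional on $C$ occurring in period $T+1$. Define

$$\mathcal L(d,q,T)=\inf_{\text{learning rules}}\ \sup_{\mathcal E(d,q)}\ \text{loss}.$$

The benchmark rule inverts empirical frequencies, as in Nguyen (2022, Lemma 1). Let $x_t$ and $s_t$ be the neighbors' actions and the own signal in period $t$. On observing $(x,s)$ in cell $C$, the *plug-in rule* chooses the sign of

$$\hat g(x,s)=\frac1T\sum_{t=1}^T\mathbf 1\{C\text{ occurs in period }t,\ x_t=x\}\Big(\frac{s_t}{\lambda}+\lambda s\Big),$$

breaking ties arbitrarily.

**Theorem 3.** *For all $d\ge2$, $q\in(1/2,1)$ and $T\ge1$,*

$$\frac{1-q}{120}\,\min\left\{1-q,\ \frac1\lambda\sqrt{\frac{2^d}{T}}\right\}\ \le\ \mathcal L(d,q,T)\ \le\ \min\left\{1,\ \frac3\lambda\sqrt{\frac{2^d}{T}}\right\}.$$

*The plug-in rule attains the upper bound.*

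*Proof sketch.* The upper bound is a variance calculation. For the lower bound, consider each pair $\{x,-x\}$ of non-unanimous profiles. By Theorem 2, it can be made slightly more or slightly less convincing than the individual's own signal, and this choice can be made separately for every pair. Observations of one pair then say almost nothing about the others. See Appendix A.6. □

The worst-case networks depend on $d$, $q$ and $T$, and their size is unrestricted. On a clique tree, by contrast, the local model at $C$ is a product distribution given the state and has only $d$ parameters (Nguyen, 2022, Lemma 3). Theorem 3 shows that this simplicity comes from the network. Rationality and independent signals alone do not provide it.

### 6.2 The role of private news

The upper bound uses the individual's own signal. Without regular access to it, no uniform rate of learning exists, even with three neighbors.

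**Proposition 2.** *For every $T$ and $\epsilon>0$, there are two full-support environments in which individual 0 has the same three neighbors and receives a private signal with probability below $\epsilon$. In each, her optimal strategy is right with probability at least $1-\epsilon$. Yet every learning rule is right in period $T+1$ with probability at most $1/2+\epsilon$ in one of them.*

*Proof.* Let $\nu_\pm$ be uniform on $\{z:z_1z_2z_3=\pm1\}$. Both are obedient. Under both $P_{\nu_+}$ and $P_{\nu_-}$, the three actions are uniformly distributed. The state is their product in the first case and its negative in the second. If she sees only these actions, the success probabilities of any rule in the two cases sum to one.

Apply Theorem 1 to each law, with the same $q$, and add individual 0 on level 7 with $p_0=0$. By Lemma 1, small trembles bring the joint law of the state and her observation within $\epsilon/(T+1)$ of these ideal laws. Over $T+1$ periods, the error is at most $\epsilon$. □

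## 7 Literature review

The closest paper is Nguyen (2022), which supplies the model, the notion of a local model and the identification argument behind the plug-in rule. It studies convergence and efficiency. It does not characterize local models on general networks or give rates of learning.

Standard environments belong to the sequential learning literature begun by Banerjee (1992) and Bikhchandani et al. (1992). Acemoglu et al. (2011) and Lobel and Sadler (2015) bound the accuracy of late movers on general networks, using the fact that anyone can imitate a predecessor. Mossel et al. (2020) obtain agreement and aggregation results that do not depend on the details of the learning process. My question concerns the entire joint distribution of a group's actions. The cancellation of two opposing signals, used in Theorem 2, is familiar from Bikhchandani et al. (1992).

Eyster and Rabin (2014) show that shared sources can make rational people anti-imitate, and sometimes contradict both their own information and the prevailing opinion. Example 2 makes this nearly certain with i.i.d. binary signals. Dasaratha and He (2019) measure the information lost through shared sources in a Gaussian model. Noguchi et al. (2026) vary priors and signal structures to determine which networks can be best for a given individual. I keep signals identical and vary the network.

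Bergemann and Morris (2016) show that obedience characterizes equilibrium outcomes across all information structures. Their argument lets a mediator who knows the state send correlated recommendations. Here there is no mediator, and all correlation must arise from people observing one another's honest guesses. Spreading recommendations across a group so that a majority errs is familiar from private persuasion (Arieli and Babichenko, 2019). The phrase "anything goes" refers to the analogous results on excess demand by Sonnenschein (1973), Mantel (1974) and Debreu (1974).

Hązła et al. (2019, 2021) build networks of Bayesian individuals that encode logical constraints, in order to prove worst-case computational hardness. Their constructions condition on specified observations, which can be exponentially unlikely. Theorem 1 has to control behavior at typical signal realizations.

Several tools are borrowed. The Fourier expansion of majority is standard (O'Donnell, 2014). Masking the state by a random sign is the one-time pad (Shannon, 1949), and hiding a bounded shift under dispersed noise is known in cryptography as smudging (Asharov et al., 2012). The plug-in rule uses the usual unbiased correction for noisy labels (Natarajan et al., 2013). The statistical step in the lower bound is Assouad's method (see Tsybakov, 2009).

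## 8 Conclusion

With two equally likely states and weak i.i.d. signals, social learning on an unrestricted network can approximate every symmetric obedient distribution of actions. Sharper predictions about a group's actions must therefore come from assumptions on the network or on the strength of signals. For an individual who knows nothing about the network, the result supports empiricism. In the worst case she needs a number of periods exponential in her number of neighbors, and counting frequencies achieves the optimal rate.

Two questions remain open. One is whether Theorem 1 survives a uniform bound on degrees. The other is the exact set of outcomes for a fixed signal quality, of which Theorem 2 describes only a part.

## A Appendix

Two standard inequalities are used below. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. For laws on $\{-1,1\}$ with means $t$ and $t'$, the bound of KL divergence by $\chi^2$ divergence reads

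$$\mathrm{KL}(t\,\|\,t')\le\frac{(t-t')^2}{1-t'^2}.\tag{1}$$

### A.1 Proof of Lemma 1

Links join consecutive levels, so $\tau_j+\operatorname{dist}(i,j)\ge\ell(j)+|\ell(i)-\ell(j)|\ge\ell(i)$ for all $j$. Moving down from $i$ one level at a time leads to an individual $j$ with no lower neighbor. She has $\tau_j=\ell(j)$, which gives equality. Thus $r_i=\ell(i)$, and part 1 follows.

There are finitely many observations, so strategy profiles form a compact set. Pass to a subsequence along which the long-run plays converge. The joint law of the state, observations and actions is continuous in $\kappa$ and the profile. If $\mathbb E[\theta\mathbf 1\{i\text{ observes }h\}]$ is nonzero in the limit, it eventually has the same sign along the subsequence. The limiting strategy then chooses that sign at $h$, so the limiting profile is optimal. □

### A.2 Two facts about majorities

**Lemma A1.** *Let $b_n$ be the bias of the majority of $2n+1$ conditionally independent symmetric signals of bias $\lambda\in(0,1)$. Then $b_0=\lambda$, $b_n\to1$ and $0<b_{n+1}-b_n\le\lambda/2$.*

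*Proof.* Two extra signals change the majority only when its margin is one and both oppose it. With $q=(1+\lambda)/2$, this gives

$$b_{n+1}-b_n=2\lambda\binom{2n+1}{n}\big(q(1-q)\big)^{n+1}.$$

Now use $\binom{2n+1}{n}\le4^n$ and $q(1-q)\le1/4$. The limit follows from the law of large numbers. □

For a set $S$ of odd size, let $\operatorname{maj}_S(v)=\operatorname{sign}\sum_{i\in S}v_i$. A function $f$ is *even* if $f(-v)=f(v)$ and *odd* if $f(-v)=-f(v)$.

**Lemma A2.** *Let $f_1,\dots,f_d:\{-1,1\}^m\to\{-1,1\}$ be even. There are a positive multiple $Q$ of 4 and positive integers $c_{j,S}$, indexed by the odd-sized sets $S\subseteq\{1,\dots,m\}$, such that for all $j$ and $v$,*

$$A_j(v):=\sum_S c_{j,S}\operatorname{maj}_S(v)\equiv Q\,\frac{1-f_j(v)}2\pmod{2Q}.$$

*Proof.* The monomials $\chi_S=\prod_{i\in S}v_i$ with $|S|$ odd form a basis of the rational-valued odd functions. The expansion of $\operatorname{maj}_S$ involves only subsets of $S$. If $|S|=2k+1$, its coefficient on $\chi_S$ is

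$$\mathbb E[\operatorname{maj}_S\chi_S]=(-1)^k\binom{2k}{k}4^{-k}\ne0,$$

where $v$ is uniform. Indeed, averaging over the last variable gives zero unless the other $2k$ are tied. By triangularity, the functions $\operatorname{maj}_S$ also form a basis.

Expand the odd functions $v_1(1-f_j(v))/2$ in this basis, and let $Q$ be a multiple of 4 that clears all denominators. Then $Qv_1(1-f_j(v))/2$ is an integer combination of majorities. Replace each coefficient by its representative modulo $2Q$ in $\{1,\dots,2Q\}$. The claim follows because $Qv_1\equiv Q\pmod{2Q}$. □

### A.3 Proof of Theorem 1

For part 1, induction on rounds shows that, under the long-run play, the joint law of the state, signals and actions is unchanged when all of them change sign. Hence $(\theta a_j)_j$ is independent of $\theta$. Each coordinate has nonnegative mean because each individual could guess at random.

For part 2, distributions with dyadic probabilities and strictly positive coordinate means are dense among obedient distributions. We may therefore assume that $\nu$ is of this kind and that $\epsilon<1$. Put

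$$\mu_j=\mathbb E_\nu[z_j],\qquad\mu=\min_j\mu_j>0,\qquad\delta=\frac{\epsilon\mu}{10d}.$$

Choose $m$ and an even map $f:\{-1,1\}^m\to\{-1,1\}^d$ that sends the uniform distribution to $\nu$. To do so, define $f$ on $\{v_1=1\}$ and extend it evenly.

**Step 1: lists of majorities.** Apply Lemma A2, and let $B=\max_j\sum_Sc_{j,S}$. Choose an even $m'$ with $(B+1)/\sqrt{m'}\le\delta$. There will be $m$ *main* seeds, $m'$ *padding* seeds and one *spare* seed. Write $v$ for the actions of the main seeds, $J$ for half the sum of the padding seeds' actions, and $v_*$ for the action of the spare seed. Note that $J$ is an integer. Put $z_j=f_j(v)$.

For target $j$, form a list of sets of seeds. It contains $c_{j,S}$ copies of each odd-sized set $S$ of main seeds, $Q$ copies of each padding singleton, and one copy of the spare singleton. The parameters below may depend on $j$, which I suppress.

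Let $D$ be the length of the list, and let $F_1,\dots,F_D$ be the majorities of its sets. Since $\sum_Sc_{j,S}\equiv A_j(v)\equiv0\pmod2$, the number $D$ is odd. Also $D>Q$. Define

$$X=\sum_{u=1}^DF_u+\frac{\theta Q}2=A_j(v)+2QJ+v_*+\frac{\theta Q}2.$$

By Lemma A2, $A_j(v)+\theta Q/2\equiv\theta z_jQ/2\pmod{2Q}$. Therefore

$$X=\frac{\theta z_jQ}{2}+v_*+2Q(J+\xi),\tag{2}$$

where $\xi$ is an integer determined by $(\theta,v)$, and $|\xi|\le(B+Q)/(2Q)\le B+1$.

**Step 2: parameters.** Fix an integer $L\ge24D^4/\delta^2$. For $2L$ independent signs with mean $\gamma$, let $\rho(\gamma)$ be the probability that their sum is zero. Let $\beta(\gamma)$ be the expected sign of their sum, with $\operatorname{sign}0=0$.

Both functions are continuous on $[0,1]$, with $\beta(0)=0<\rho(0)$ and $\rho(1)=0<\beta(1)$. So some $\gamma^*\in(0,1)$ satisfies

$$D\beta(\gamma^*)=Q\rho(\gamma^*)/2.\tag{3}$$

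Write $\rho=\rho(\gamma^*)$ and $\beta=\beta(\gamma^*)$. Then

$$0<\beta<\rho\le\binom{2L}{L}4^{-L}\le L^{-1/2},\qquad\text{so}\qquad2D\rho<\tfrac12.\tag{4}$$

Let $c_D$ be the probability that $D-1$ fair signs sum to zero. This is the most likely of $D$ possible values, so $c_D\ge1/D$. Set

$$\omega=c_D\rho,\qquad K=\Big\lceil\frac4{\delta\omega^2}\Big\rceil\le\frac5{\delta\omega^2}.$$

None of these parameters depends on $\lambda$. For $\lambda<\gamma^*$, Lemma A1 provides $n$ such that $\gamma:=b_n$ is within $\lambda$ of $\gamma^*$.

**Step 3: the network.** Everyone has a private signal of bias $\lambda$. A *first mover* observes nobody and sits one level below the single individual who observes her. The other individuals are as follows.

| Level | Individuals | Each observes |
|---|---|---|
| 2 | $m+m'+1$ seeds | two first movers |
| 3 | one *delegate* for each set used in a list | the seeds in that set |
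| 3 | *informants* | $2n$ first movers |
| 4 | for each target, *relays* $(k,u)$ with $k\le K$, $u\le D$ | the delegate of the $u$-th set, and $2L$ informants whom nobody else observes |
| 5 | for each target, *pollsters* $k\le K$ | relays $(k,1),\dots,(k,D)$ |
| 6 | $d$ targets | her $K$ pollsters |

Seeds and delegates are shared by all targets, so the network is connected.

**Step 4: play below the top level.** Let

$$\Lambda=\big(3(m+m'+1)+1\big)\log\frac{1+\lambda}{1-\lambda}.$$

This bounds the absolute log-likelihood ratio of any information derived from the seeds and one further private signal. As $\lambda\to0$, we have $\Lambda\to0$ and $\gamma\to\gamma^*$. Put $h=\rho(\gamma)+\beta(\gamma)$. By (4), for all small $\lambda$ and every target,

$$\Lambda<4\gamma,\qquad\Lambda<\beta(\gamma),\qquad Dh<1/2.$$

First movers follow their signals. Seeds and informants thus know an odd number of i.i.d. signals and follow their majority. By Lemma A1, a seed has bias greater than $\lambda$. A delegate therefore follows the majority of her seeds regardless of her own signal. By Lemma A1 again, her bias also exceeds $\lambda$.

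A relay's inputs are conditionally independent. If her informants are not tied, their margin is at least two. Their log-likelihood ratio then has absolute value at least $2\log\frac{1+\gamma}{1-\gamma}\ge4\gamma>\Lambda$, so she follows them. If they are tied, she follows the delegate, who is more reliable than her own signal. Given the state and the seeds, relays' actions are thus independent, and relay $(k,u)$ has mean

$$\rho(\gamma)F_u+\beta(\gamma)\theta.\tag{5}$$

Now consider a pollster who observes $x_1,\dots,x_D$. Conditional on the seeds, the log-likelihood ratio of these actions is $\sum_ux_uw_u$, where

$$w_u=\log\frac{1+x_u\rho(\gamma)F_u+\beta(\gamma)}{1+x_u\rho(\gamma)F_u-\beta(\gamma)}\in\left[\frac{2\beta(\gamma)}{1+h},\frac{2\beta(\gamma)}{1-h}\right].$$

Since $D$ is odd, this ratio favors the majority of the $x_u$ by at least

$$\beta(\gamma)\left(\frac{D+1}{1+h}-\frac{D-1}{1-h}\right)=\frac{2\beta(\gamma)(1-Dh)}{1-h^2}>\beta(\gamma)>\Lambda.$$

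She would strictly prefer the majority even if she were told the seeds' actions, whatever those actions and her own signal. Hence she strictly prefers it without being told. This proves the last sentence of the theorem.

**Step 5: the poll.** By Step 4, the pollsters' actions are fixed functions of the actions of the seeds and informants. The number of seeds and informants does not depend on $\lambda$.

Define the *limit model* by making the seeds' actions and the targets' private signals independent fair coins, and giving the informants bias $\gamma^*$. For all small $\lambda$, the actual joint law of the state, the seeds, the pollsters and the targets' signals is within $\delta$ of its law in the limit model. Choose $\bar q$ so that this and Step 4 hold whenever $1/2<q\le\bar q$.

Work in the limit model until the end of Step 7. Given the state and the seeds, the actions $y_1,\dots,y_K$ of a target's pollsters are i.i.d. Their mean is the multilinear expansion of the majority of $D$ signs, evaluated at $t_u=\rho F_u+\beta\theta$, by (5).

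In this expansion, terms of even degree vanish, each linear coefficient is $c_D$, and every coefficient has absolute value at most one. By (3), $\sum_ut_u=\rho X$. Since $|t_u|\le2\rho$,

$$\mathbb E[y_k\mid\theta,\text{seeds}]=\omega X+e,\qquad|e|\le\sum_{r\ge3}\frac{(2D\rho)^r}{r!}\le(2D\rho)^3.$$

Using (4) and $\omega\ge\rho/D$,

$$\frac{|e|}\omega\le8D^4\rho^2\le\frac{\delta^2}3,\qquad|\omega X|\le\rho\Big(D+\frac Q2\Big)<\frac12.\tag{6}$$

**Step 6: the target can recover $\theta z_j$.** Let $\bar y$ be the average of the $y_k$. By Chebyshev's inequality, $\bar y$ is within $\omega/2$ of its conditional mean except with probability at most $4/(K\omega^2)\le\delta$. In that case, (6) gives $|\bar y/\omega-X|<1$.

By (2), $\theta z_jX$ is congruent modulo $2Q$ to $Q/2-1$ or $Q/2+1$. Both lie in $[1,Q-1]$, because $Q\ge4$. Hence

$$\phi=\operatorname{sign}\sin\frac{\pi\bar y}{\omega Q}$$

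equals $\theta z_j$ with probability at least $1-\delta$. If the sine is zero, set $\phi=1$.

**Step 7: she learns almost nothing else.** Let $V$ be her observation, consisting of $y_1,\dots,y_K$ and her own signal. I modify the law of $(\theta,z_j,V)$ twice.

First, give the $y_k$ conditional mean exactly $\omega X$. By (1), (6) and Pinsker's inequality, the law moves by at most

$$\sqrt K\max|e|\le\sqrt{5/\delta}\cdot\delta^2/3\le\delta.$$

Second, replace $X$ by $X^\circ=\theta z_jQ/2+v_*+2QJ$, which also has absolute value at most $D+Q/2$. The variable $J$ is a centered binomial, independent of $(\theta,v,v_*)$. Its law is unimodal, so shifting it by one moves it by its largest point mass, which is at most $1/\sqrt{m'}$. By (2), the second modification moves the law by at most $(B+1)/\sqrt{m'}\le\delta$.

Call the resulting law $\Pr^\circ$. Under it, $V$ is generated from $\theta z_j$ and independent randomness. Moreover, $z_j$ is independent of $\theta z_j$, because $\theta$ is uniform and independent of $z_j$. So $z_j$ is independent of $(\theta z_j,V)$. Any action $a$ based on $V$, possibly randomized, therefore satisfies

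$$\mathbb E^\circ[\theta a]=\mathbb E^\circ[z_j]\,\mathbb E^\circ[\theta z_ja]=\mu_j\big(1-2\Pr{}^\circ(a\ne\theta z_j)\big).\tag{7}$$

**Step 8: conclusion.** Return to the actual environment. There the law of $(\theta,z_j,V)$ is within $3\delta$ of $\Pr^\circ$. Also $\mathbb E[z_j]\ge\mu_j-2\delta$ and $\Pr(\phi\ne\theta z_j)\le2\delta$.

Let $a_j$ be the target's action under any optimal play. It does at least as well as $\phi$, so by (7),

$$\mu_j-6\delta\le\mathbb E[\theta\phi]\le\mathbb E[\theta a_j]\le\mu_j\big(1-2\Pr{}^\circ(a_j\ne\theta z_j)\big)+6\delta.$$

Thus $\Pr^\circ(a_j\ne\theta z_j)\le6\delta/\mu$, and so $\Pr(a_j\ne\theta z_j)\le9\delta/\mu$.

The actual law of $(\theta,\theta z)$ is within $\delta$ of $P_\nu$. A union bound shows that the law of $(\theta,a_1,\dots,a_d)$ is within $\delta+9d\delta/\mu\le\epsilon$ of $P_\nu$. □

### A.4 Proof of Proposition 1

Optimal actions have nonnegative bias, and this condition is closed. This proves necessity.

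For sufficiency, let $P$ be a Bayes correlated equilibrium. By approximation, assume that its probabilities are dyadic and every action has positive bias. Draw $a^+$ and $a^-$ independently from its conditional laws given $\theta=1$ and $\theta=-1$, and let $c$ be an independent fair sign. Define $z\in\{-1,1\}^{4d}$ in blocks of four.

| $(a_j^+,a_j^-)$ | Block $j$ of $z$ |
|---|---|
| $(1,-1)$ | $(1,1,1,1)$ |
| $(-1,1)$ | $(-1,-1,-1,-1)$ |
| $(1,1)$ | $c\,(1,-1,1,-1)$ |
| $(-1,-1)$ | $c\,(1,-1,-1,1)$ |

Each coordinate of block $j$ has mean $\mathbb E_P[\theta a_j]>0$. Let $\Pi$ exchange the first two coordinates and the last two coordinates of every block. Its effect on $z$ is the same as reversing $c$.

Generate $(a^+,a^-)$ by an even function of fair signs $v_1,\dots,v_m$. Take $k$ further pairs of fair signs $(w_i,w_i')$. Set $c=v_1w_i$ for the first $i$ with $w_i\ne w_i'$. If there is no such $i$, set $z=\mathbf 1$. This defines an even map $f$ with positive coordinate means, whose law is within $2^{-k}$ of the one above. Exchanging $w$ and $w'$ turns $f$ into $\Pi f$.

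Run the construction of Appendix A.3 with this $f$. Use Lemma A2 for the first and third target of each block. For the second and fourth, use the same lists with $w$ and $w'$ exchanged, and the same parameters. The network then has a level-preserving automorphism that acts as $\Pi$ on the targets. Under the long-run play, the law of the state and the targets' actions is exactly invariant under $\Pi$ and under a change of all signs.

Add an individual $j$ on level 7 who observes block $j$ and has no private signal. Each of the patterns $x=\pm(1,-1,1,-1)$ and $x=\pm(1,-1,-1,1)$ satisfies $\Pi x=-x$. Hence

$$\Pr(x\mid\theta)=\Pr(-x\mid\theta)=\Pr(x\mid-\theta),$$

and she is indifferent. Let her choose $1$ at the first two patterns and $-1$ at the last two, and act optimally elsewhere.

If the targets played exactly $\theta z$, a unanimous block would be strictly more likely to be right than wrong. So she follows unanimous blocks when the approximation error is small. By the table, her action is then $a_j^+$ in state $1$ and $a_j^-$ in state $-1$, whenever $c$ is defined and the targets play $\theta z$. Letting $k\to\infty$ and the approximation error vanish gives $P$. □

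### A.5 Proof of Theorem 2

Take a standard environment from Theorem 1 with error $\epsilon/2$ and signal bias $\lambda'<\lambda=2q-1$. Call its members the *original* individuals. Move them up two levels and remove their private signals.

Place two *roots* with private signals on level 1. For each original individual $i$, place a reporter on level 2 who observes both roots and receives a signal with probability $\lambda'/\lambda$. Join this reporter to $i$ by a path with one individual on each intervening level. These individuals have no signals. All signals in the new environment have quality $q$.

Consider any optimal play in which indifferent reporters flip fair coins. The roots follow their signals. If they agree, every reporter follows them, because two signals outweigh one. They disagree with probability $2q(1-q)$ in either state. A reporter then follows her signal if she has one and flips a coin otherwise. Conditional on disagreement and the state, the reporters' actions are i.i.d. with bias $\lambda'$.

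A reporter's action is symmetric and has positive bias, so the individuals on her path copy it. Regard the action that reaches $i$ along this path as $i$'s private signal.

I claim that each original individual uses a strategy that is optimal in the original environment and follows unanimous observations. Suppose this holds on all lower levels. When the roots agree, $i$ then has a unanimous observation. So any other observation has, in each state, $2q(1-q)$ times its original probability. It yields the same posterior as before.

Let $\pi_\theta$ be the original probability, in state $\theta$, that everything $i$ observes equals $1$. The actions she observes are nondecreasing functions of others' signals, and they equal $1$ when all those signals do. Her own signal is informative and conditionally independent of them. Hence $\pi_1>\pi_{-1}$. The corresponding probabilities in the new environment satisfy

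$$q^2+2q(1-q)\pi_1>(1-q)^2+2q(1-q)\pi_{-1}.$$

She therefore chooses $1$ at this observation in both environments. The opposite unanimous observation is symmetric. This proves the claim.

It follows that all targets are right when both roots are right, and all are wrong when both roots are wrong. Conditional on disagreement, the law of the state and their actions is within $\epsilon/2$ of $P_\nu$. The overall law is thus within $\epsilon/2$ of $P_{\nu^q}$. A ninth level does not affect play below it.

Finally, consider trembles. A reporter who hears both roots in round 2 knows that they acted on their signals alone. If they disagree and she has no signal, she is exactly indifferent, so the long-run play has her flip a fair coin for every $\kappa$. Every limit in Lemma 1 is therefore an optimal play of the kind just analyzed. Hence the error is at most $\epsilon$ for all small $\kappa$. □

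### A.6 Proof of Theorem 3

**Upper bound.** Given the state, the individual's own signal is independent of $C$ and, on $C$, of the actions she observes. Let $p(x)=\Pr(C,x)$ and

$$g(x,s)=2\,\mathbb E[\theta\mathbf 1\{C,x,s\}]=\mathbb E[\theta\mathbf 1\{C,x\}]+\lambda s\,p(x).$$

The optimal action at $(x,s)$ is the sign of $g(x,s)$. The other action lowers the unconditional success probability by $|g(x,s)|/2$.

The statistic $\hat g(x,s)$ is unbiased for $g(x,s)$, with variance at most $4p(x)/(\lambda^2T)$. The plug-in rule errs only if $|\hat g-g|\ge|g|$. By Cauchy–Schwarz, its loss is at most

$$\frac1{\Pr(C)}\sum_{x,s}\frac{\mathbb E|\hat g-g|}2\le\frac{2}{\lambda\Pr(C)}\sum_x\sqrt{\frac{p(x)}T}\le\frac2\lambda\sqrt{\frac{2^d}{T\Pr(C)}}\le\frac3\lambda\sqrt{\frac{2^d}T}.$$

The loss is also at most one.

**Lower bound.** Let $\mathcal X=\{x\in\{-1,1\}^d:x_1=1,\ x\ne\mathbf 1\}$, and let $k=|\mathcal X|\ge2^d/4$. Put

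$$\Delta=\min\left\{1-q,\ \frac1{2\lambda}\sqrt{\frac{3k}T}\right\}.$$

For $\sigma\in\{-1,1\}^{\mathcal X}$, let $m_x=\lambda+\sigma_x\Delta\in(-1,1)$ and define

$$\nu_\sigma(\mathbf 1)=\frac23,\qquad\nu_\sigma(\pm x)=\frac{1\pm m_x}{6k}\quad\text{for }x\in\mathcal X.$$

Every coordinate has mean at least $1/3$, so $\nu_\sigma$ is obedient.

First consider an ideal problem. Cell $C$ always occurs, the state and the neighbors' actions have law $P_{\nu_\sigma^q}$, and the individual has a conditionally independent signal of quality $q$.

For $x\in\mathcal X$, each of the profiles $\pm x$ has probability $p=q(1-q)/(3k)$, and $\mathbb E[\theta\mid\pm x]=\pm m_x$. At the observation $(x,s=-1)$,

$$\mathbb E[\theta\mathbf 1\{x,\ s=-1\}]=\frac{p(m_x-\lambda)}2=\frac{p\Delta\sigma_x}2.$$

So the optimal action there is $\sigma_x$, and a mistake costs $p\Delta/2$.

Reversing $\sigma_x$ leaves the marginal law of the neighbors' actions unchanged. It changes the conditional mean of the individual's signal only at $\pm x$, by $2\lambda\Delta$. These means have absolute value at most $\lambda$. By (1) and $1-\lambda^2=4q(1-q)$, the divergence between the two laws of one period's observation is at most

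$$2p\,\frac{4\lambda^2\Delta^2}{1-\lambda^2}=\frac{2\lambda^2\Delta^2}{3k}.$$

By Pinsker's inequality, the two laws of $T$ observations are within $\lambda\Delta\sqrt{T/(3k)}\le1/2$ of each other. Any rule's probabilities of a mistake at $(x,-1)$ in the two problems therefore sum to at least $1/2$.

Averaging over uniform $\sigma$ and summing over $x$, every rule has average loss at least

$$k\cdot\frac{p\Delta}2\cdot\frac14=\frac{q(1-q)\Delta}{24}\ge\frac{1-q}{120}\min\left\{1-q,\ \frac1\lambda\sqrt{\frac{2^d}T}\right\}.\tag{8}$$

The inequality uses $q>1/2$ and $\sqrt{3k}/2\ge(\sqrt3/4)\sqrt{2^d}$.

It remains to realize the ideal problems on networks. Fix $\eta\in(0,1/2)$. For each $\sigma$, apply Theorem 2 to $\nu_\sigma$, add individual 0 on level 9 with $p_0=1$ and links to the targets, and take a small tremble. This gives an environment in $\mathcal E(d,q)$ in which the joint law of the state and her whole observation is within $\eta$ of the ideal law.

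Her observations are i.i.d. across periods and do not depend on her own rule. The laws over $T+1$ periods thus differ by at most $(T+1)\eta$. As $\eta\to0$, losses in these environments converge to the ideal losses, uniformly over rules. Hence $\mathcal L(d,q,T)$ is at least the bound in (8). □
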